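# Mass production for ReLU networks: upper and lower bounds for parallelizations and sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many approximation results for deep artificial neural networks (ANNs) are proved by assembling small ANNs into large ones. The ANN calculus of Grohs, Hornung, Jentzen, and Zimmermann charges $n^2P$ parameters for evaluating, or for summing, $n$ copies of a fully connected ANN with $P$ parameters. We study how far this estimate can be improved for the ReLU activation. For some ANNs it is optimal up to a constant, while for others $P$ can be replaced by an exponentially smaller quantity.

Let $f\colon\mathbb R\to\mathbb R$ be any continuous function with exactly $K\ge2$ affine pieces, and let $n$ exceed a fixed power of $K$. We prove that the smallest ANN representing $f(x_1)+\dots+f(x_n)$ has $\Theta(n^2\ln K)$ parameters. For $(f(x_1),\dots,f(x_n))$ the same order holds if pointwise limits of ANNs are admitted, and it holds for exact representations up to a factor $(\ln\ln 8K)^3$. An exact representation with $O(n(\ln K)^2)$ nonzero parameters also exists, although a single copy of $f$ can require $K$ of them. For functions of several variables and sufficiently large $n$ we treat locally uniform limits, with a further loss of $\ln K$ and of a polynomial in the dimensions.

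**Contents.** 1 Introduction. 2 ANN calculus and lower bounds. 3 ANN representation and approximation results.

## 1 Introduction

Deep artificial neural networks (ANNs) are now a common tool for high-dimensional differential equations, and a substantial literature bounds the number of parameters that they need (cf., e.g., [1, 4, 10]). The proofs usually assemble a large ANN from small ones. Grohs, Hornung, Jentzen, & Zimmermann [10, Section 2] developed a calculus for this purpose, in which the size of an ANN is the number of entries of its weight matrices and bias vectors.

Two basic estimates of this calculus concern $n$ ANNs with a common architecture and $P$ parameters each. Their parallelization has at most $n^2P$ parameters [10, Corollary 2.21], and so does their sum [10, Proposition 2.25]. The first estimate is applied to identical copies in the construction of product networks [10, Proposition 3.7]. Both estimates count the parameters of one particular block diagonal ANN, and leave open whether another ANN with the same realization can be much smaller.

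We show that, for many copies of one function, the relevant quantity is the logarithm of its number of linear regions. The following theorem collects our results for functions of one variable.

**Theorem 1.1.** *Let $\sigma(x)=\max\{x,0\}$ act componentwise and let*
$$\mathbf N=\textstyle\bigcup_{L\in\mathbb N}\bigcup_{l_0,\dots,l_L\in\mathbb N}\prod_{k=1}^L(\mathbb R^{l_k\times l_{k-1}}\times\mathbb R^{l_k}).$$
*For $\Phi=((W_1,v_1),\dots,(W_L,v_L))\in\mathbf N$ and $A_k(x)=W_kx+v_k$ let*
$$\mathcal R(\Phi)=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1,\qquad \mathcal P(\Phi)=\textstyle\sum_{k=1}^Ll_k(l_{k-1}+1),$$
*and let $\mathcal P_0(\Phi)$ be the number of nonzero entries of $\Phi$. Then there exists $C\in[2,\infty)$ with the following property. Let $f\colon\mathbb R\to\mathbb R$ be continuous with exactly $K\ge2$ maximal affine pieces, let $n\ge K^C$, and let*
$$F(x)=(f(x_1),\dots,f(x_n)),\qquad S(x)=f(x_1)+\dots+f(x_n),\qquad x\in\mathbb R^n .$$
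*Then*

(i) *there exists $\Psi\in\mathbf N$ with $\mathcal R(\Psi)=S$ and $\mathcal P(\Psi)\le Cn^2\ln K$,*

(ii) *there exists $\Psi\in\mathbf N$ with $\mathcal R(\Psi)=F$ and $\mathcal P(\Psi)\le Cn^2(\ln K)(\ln\ln 8K)^3$,*

(iii) *there exists $\Psi\in\mathbf N$ with $\mathcal R(\Psi)=F$ and $\mathcal P_0(\Psi)\le Cn(\ln K)^2$,*

(iv) *there exist $\Psi_1,\Psi_2,\ldots\in\mathbf N$ with $\mathcal P(\Psi_j)\le Cn^2\ln K$ such that every $x\in\mathbb R^n$ satisfies $(\mathcal R(\Psi_j))(x)=F(x)$ for all but finitely many $j$, and*

(v) *all $\Psi_1,\Psi_2,\ldots\in\mathbf N$ whose realizations converge to $F$ or to $S$ on a dense subset of $\mathbb R^n$ satisfy $\liminf_j\mathcal P(\Psi_j)\ge\frac14n^2\log_2K$.*

Item (i) follows from Proposition 3.3, and items (ii)–(iv) follow from Theorem 3.8, our main construction. Item (v) follows from Proposition 2.5. It holds for all $n\ge2$, and it covers exact representations and, by passing to subsequences, local $L^p$-limits.

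The theorem has three consequences.

- The estimates $n^2P$ in [10] are optimal in the worst case up to a factor $32$, even for scalar-valued sums (Corollary 2.6).
- If the slopes of $f$ are algebraically independent, then one copy of $f$ needs at least $K$ nonzero parameters (Lemma 2.7). Items (i)–(iv) then improve the dependence on the size of one copy exponentially. The same lemma shows that some polynomial lower bound on $n$ is necessary in items (i)–(iii).
- In sufficiently wide ANNs of constant width, an activation function with $K$ pieces can be replaced by the ReLU at the cost of a factor $O((\ln K)(\ln\ln8K)^3)$ in the number of parameters. For every such activation, a factor of order $\ln K$ is unavoidable (Corollary 3.9). The standard replacement in Yarotsky [21, Proposition 1], which preserves the depth, costs a factor $K^2$.

For functions of several variables, Theorem 3.11 gives a weaker upper bound, still polylogarithmic in the number of linear regions.

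Cheridito et al. [6] refined the parallelization of ANNs with different depths, and Hertrich et al. [12] bound the size of one ANN by a polynomial in its number of pieces in fixed dimension. The earlier parallelizations that we know of contain a separate copy of each given ANN. Savings from evaluating many copies together are classical for Boolean circuits, where they are called mass production (Uhlig [20], Paul [17]; see also [13]). We borrow from that area the scheme of sorting the inputs, treating similar inputs together, and undoing the sort. Two additional difficulties arise here: an ANN is continuous and so cannot branch, and the slopes of $f$ are arbitrary real numbers. We are not aware of an earlier mass production theorem for ReLU networks.

Our upper bounds concern copies of the same function, and their constants are very large. We do not know whether the factor $(\ln\ln8K)^3$ in item (ii) can be removed.

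Section 2 fixes the calculus that we use and proves the lower bounds. Subsection 3.1 treats sums. Subsection 3.2 shows how to multiply a long vector by one of $K$ prescribed real numbers. Subsection 3.3 combines these tools to treat parallelizations, and Subsection 3.4 passes to several variables.

## 2 ANN calculus and lower bounds

Subsections 2.1 and 2.2 contain standard material; cf. [10, Section 2] and, for the count of nonzero parameters, Petersen & Voigtlaender [18]. The proof of Proposition 2.5 combines two familiar ideas: counting activation patterns (cf., e.g., Montúfar et al. [16]) and the loss of information in a narrow layer (cf., e.g., Hanin & Sellke [11]).

### 2.1 ANNs and piecewise affine functions

All constants implied by $O(\cdot)$ are absolute. We write $\mathfrak h(K)=\ln\ln(8K)$, so that $\mathfrak h(K)\ge1$ for $K\ge2$.

**Definition 2.1** (ANNs). We use $\sigma,\mathbf N,\mathcal R,\mathcal P,\mathcal P_0$ as in Theorem 1.1 and call $(l_0,\dots,l_L)$ the dimensions of the ANN. We write $\mathcal R_a$ for the realization in which $\sigma$ is replaced by $a\colon\mathbb R\to\mathbb R$.

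**Definition 2.2** (Linear regions). We call $f\colon\mathbb R^d\to\mathbb R^{d'}$ *piecewise affine* if it is continuous and $\mathbb R^d$ is a finite union of polyhedra on each of which $f$ is affine. We denote by $\Omega(f)$ the open set of points near which $f$ is affine, and by $K(f)$ the number of its connected components. We write $f^{\times n}(x_1,\dots,x_n)=(f(x_1),\dots,f(x_n))$.

The number $K(f)$ is finite, and the complement of $\Omega(f)$ lies in finitely many hyperplanes. For $d=1$ the number $K(f)$ counts the maximal affine pieces.

### 2.2 Compositions and parallelizations of stages

**Definition 2.3** (Stages). A *stage of width $w$* is the realization of an ANN with one hidden layer whose three dimensions are at most $w$. It is *sparse* if this ANN can be chosen with at most $w$ nonzero parameters. For $w,H\ge1$ we denote by $\mathcal A(w,H)$ the set of compositions of at most $H$ stages of width $w$. We denote by $\mathcal S(w,H)$ the corresponding set for sparse stages.

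**Lemma 2.4.**

(i) *Every map in $\mathcal A(w,H)$ is realized by an ANN with at most $4Hw^2$ parameters.*

(ii) *A composition of stages with $N$ nonzero parameters in total is realized by an ANN with at most $2N$ nonzero parameters.*

(iii) *If $F_i\in\mathcal A(w_i,H)$ for $i\le r$, then $(x_1,\dots,x_r)\mapsto(F_1(x_1),\dots,F_r(x_r))$ belongs to $\mathcal A(4\sum_iw_i,H)$. The same holds for $\mathcal S$.*

*Proof of Lemma 2.4.* For item (i), merge the adjacent affine maps of consecutive stages. This leaves at most $(H+1)w(w+1)\le4Hw^2$ parameters. For item (ii), insert instead the layer $x=\sigma(x)-\sigma(-x)$ between consecutive stages. This at most doubles the number of nonzero entries of each affine map. For item (iii), use the same identity to equalize the numbers of stages, and then form block diagonal matrices. ∎

We describe elements of these classes as programs acting on real registers, where unchanged registers are copied by the identity. Besides affine maps we use
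$$\min\{u,v\}=u-\sigma(u-v),\qquad \max\{u,v\}=v+\sigma(u-v),$$
and the clipping function $\operatorname{cl}(u,\gamma)=\sigma(u+\gamma)-\sigma(u-\gamma)-\sigma(\gamma)$. It satisfies
$$\operatorname{cl}(u,0)=0\quad\text{for all }u,\qquad \operatorname{cl}(u,\gamma)=u\quad\text{if }|u|\le\gamma. \tag{1}$$

### 2.3 Lower bounds

#### 2.3.1 Lower bounds for sums and parallelizations

**Proposition 2.5.** *Let $n\ge2$, let $f\colon\mathbb R^d\to\mathbb R^{d'}$ be piecewise affine, and let $\Psi_1,\Psi_2,\ldots\in\mathbf N$. Assume that $\mathcal R(\Psi_j)$ converges on a dense subset of $(\mathbb R^d)^n$ to $f^{\times n}$ or to $S(x)=\sum_{i=1}^nf(x_i)$. Then*
$$\liminf_{j\to\infty}\mathcal P(\Psi_j)\ge\tfrac14n^2\log_2K(f).$$

*Proof of Proposition 2.5.* The function $f$ has finitely many Jacobians on $\Omega(f)$, so a generic $c\in\mathbb R^{d'}$ satisfies $\Omega(\langle c,f\rangle)=\Omega(f)$. Composing the last layer of an ANN with a linear functional does not increase $\mathcal P$. We may therefore assume that $d'=1$ and that the limit is $S$. Write $\Omega=\Omega(f)$ and $K=K(f)$.

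If the limit inferior is finite, pass to a subsequence which attains it and has constant dimensions $(l_0,\dots,l_L)$. Since $l_0>n/2\ge l_L$, there is a smallest $\lambda\ge1$ with $l_\lambda\le n/2$. Put $\nu=l_1+\dots+l_{\lambda-1}$. Then
$$\mathcal P(\Psi_j)\ge\textstyle\sum_{k=1}^{\lambda-1}l_kl_{k-1}\ge\nu n/2 .$$
It thus suffices to prove that $2^\nu\ge K^{n/2}$.

*Step 1: Patterns.* The *full pattern* of an input records which hidden neurons have a positive preactivation. Its *short pattern* records this for the first $\lambda-1$ hidden layers. For each $\Psi_j$, the inputs with a given full or short pattern form a convex set.

On the set with full pattern $\pi$, the function $\mathcal R(\Psi_j)$ agrees with an affine function $A_{\pi,j}$ with derivative $W_LD_{L-1}W_{L-1}\cdots D_1W_1$. Here the diagonal matrices $D_k$ encode $\pi$. This derivative lies in the row space of $W_\lambda D_{\lambda-1}\cdots D_1W_1$, which depends only on $j$ and on the short pattern $\tau$ contained in $\pi$. Choose a subspace $U_{\tau,j}$ of dimension $\lfloor n/2\rfloor$ containing this row space.

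*Step 2: Passage to the limit.* Let $Z$ be a countable dense set of points of convergence. By a diagonal argument we may assume that the full pattern of each $z\in Z$ is eventually constant, and that each sequence $(U_{\tau,j})_j$ converges to a subspace $U_\tau$ of dimension $\lfloor n/2\rfloor$.

For a full or short pattern $\pi$, let $R_\pi$ be the interior of the convex hull of those $z\in Z$ whose pattern is eventually $\pi$. By convexity, every point of $R_\pi$ eventually has pattern $\pi$. Convex sets with empty interior are nowhere dense. Hence the sets $R_\pi$ for full patterns have dense union, and so do the sets $R_\tau$ for short patterns.

Suppose that $R_\pi$ meets $R_\tau$, where $\pi$ is full and $\tau$ is short. Then $\pi$ contains $\tau$. The functions $A_{\pi,j}$ converge to $S$ on $Z\cap R_\pi$, which is dense in a nonempty open set. They therefore converge to an affine function which equals $S$ on $R_\pi$ and has its gradient in $U_\tau$. Since $\nabla S$ is locally constant on $\Omega^n$, we obtain
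$$\nabla S(x)\in U_\tau\qquad\text{for all }x\in R_\tau\cap\Omega^n. \tag{2}$$

*Step 3: Counting.* Fix $\tau$, and call an index $i$ *active* if some $x\in R_\tau$ satisfies $x_i\notin\Omega$. In that case every neighborhood of $x_i$ contains two points of $\Omega$ at which the gradients of $f$ differ. Moving the other blocks of $x$ slightly into $\Omega$, we find two points of $R_\tau\cap\Omega^n$ which differ only in block $i$ and have different gradients of $S$. By (2), the space $U_\tau$ contains a nonzero vector supported in block $i$.

Consequently at most $n/2$ indices are active. For an inactive $i$, the $i$-th projection of $R_\tau$ is a connected subset of $\Omega$. Thus $R_\tau$ meets at most $K^{n/2}$ of the $K^n$ components of $\Omega^n$. There are at most $2^\nu$ sets $R_\tau$ and their union is dense, so $2^\nu K^{n/2}\ge K^n$. ∎

#### 2.3.2 Two extreme examples

**Corollary 2.6.** *Let $n\ge2$ and $L\ge1$.*

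(i) *There exists $\Phi\in\mathbf N$ with $\mathcal P(\Phi)=6L+1$ such that every ANN realizing $(\mathcal R(\Phi))^{\times n}$ has at least $\frac1{28}n^2\mathcal P(\Phi)$ parameters.*

(ii) *If $L\ge n$, there exist scalar-valued $\Phi_1,\dots,\Phi_n\in\mathbf N$ with equal dimensions and $\mathcal P(\Phi_1)=2n+6L-1$ such that every ANN realizing $\sum_i\mathcal R(\Phi_i)$ has at least $\frac1{32}n^2\mathcal P(\Phi_1)$ parameters.*

*Proof of Corollary 2.6.* Let $f$ be the $L$-th iterate of $x\mapsto\sigma(2x-1)+\sigma(1-2x)$, the usual sawtooth function. Then $K(f)=2^L$. Realize $f$ by $\Phi$, and realize $\mathbb R^n\ni x\mapsto f(x_i)$ by $\Phi_i$, each with $L$ hidden layers of width $2$. Proposition 2.5 gives the lower bound $n^2L/4$ in both cases. Finally, $6L+1\le7L$, and $2n+6L-1\le8L$ if $L\ge n$. ∎

**Lemma 2.7.** *Let $f\colon\mathbb R\to\mathbb R$ be piecewise affine with $K$ pieces whose slopes are algebraically independent over $\mathbb Q$, and let $n\ge1$. Then every ANN $\Psi$ realizing $f^{\times n}$ or $\sum_if(x_i)$ satisfies $\mathcal P_0(\Psi)\ge K$.*

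*Proof of Lemma 2.7.* Each slope is a partial derivative of a component of $\mathcal R(\Psi)$ on an open set with constant full pattern. It is therefore an integer polynomial in the nonzero weights. The field generated by these weights thus has transcendence degree at least $K$. ∎

## 3 ANN representation and approximation results

This section uses two published results, which we state as Theorems 3.1 and 3.10, and the fast Fourier transform [7]. Lemma 3.4 is a variant of the geometric constructions of graphs with many large induced matchings, which go back to Behrend [3] and Ruzsa & Szemerédi [19]; it is closest to Fischer et al. [8]. Proposition 3.5 uses such matchings to avoid interference, an idea which appears for communication channels in Birk et al. [5]. The recomputation scheme in Lemma 3.7 is the checkpointing of Griewank [9]. The median of shifted copies in Theorem 3.11 is adapted from Lu et al. [14].

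In Subsections 3.1–3.3 we fix an integer $K\ge2$ and a piecewise affine $f\colon\mathbb R\to\mathbb R$ with $K(f)\le K$. We choose $b_1<\dots<b_{K-1}$ such that $f$ is affine on each of the closed intervals
$$I_1=(-\infty,b_1],\quad I_2=[b_1,b_2],\quad\dots,\quad I_K=[b_{K-1},\infty).$$
We denote the slope on $I_k$ by $t_k$ and put $\Lambda=\max\{1,|t_1|,\dots,|t_K|\}$. Note that $f$ is $\Lambda$-Lipschitz continuous and is a sparse stage of width $O(K)$.

### 3.1 ANN representations for sums

#### 3.1.1 Sorting with padding

A *comparator* $(\alpha,\beta)$ replaces the coordinates $(x_\alpha,x_\beta)$ by their minimum and their maximum, in this order. A *comparator layer* applies comparators to disjoint pairs of coordinates. We write $x^\uparrow$ for the nondecreasing rearrangement of $x$.

**Theorem 3.1** (Ajtai, Komlós, & Szemerédi [2]). *For every $M\ge2$ the map $\mathbb R^M\ni x\mapsto x^\uparrow$ is a composition of $O(\ln M)$ comparator layers.*

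In particular, sorting belongs to $\mathcal S(O(M),O(\ln M))$.

**Lemma 3.2.** *Let $B\in\mathbb N$ and $x\in\mathbb R^{KB}$. Let $\hat x\in\mathbb R^{(2K-1)B}$ arise from $x$ by appending $B$ copies of each of $b_1,\dots,b_{K-1}$. Cut $\hat x^\uparrow$ into $2K-1$ consecutive blocks of length $B$. Then each block is contained in one of the intervals $I_k$.*

*Proof of Lemma 3.2.* Otherwise some block has an entry below some $b_k$ and an entry above it. The block then also contains the $B$ appended copies of $b_k$, which exceeds its length. ∎

#### 3.1.2 Sums of many copies

**Proposition 3.3.** *Let $n\ge K^2$. Then $\mathbb R^n\ni x\mapsto\sum_if(x_i)$ belongs to $\mathcal S(O(n),O(\ln K))$. In particular, it is realized by an ANN with $O(n^2\ln K)$ parameters.*

*Proof of Proposition 3.3.* First let $n=K^2$, and apply Lemma 3.2 with $B=K$. Let $m_1,\dots,m_{2K-1}$ be the arithmetic means of the blocks of $\hat x^\uparrow$. Since $f$ is affine on an interval containing any given block,
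$$\sum_{i=1}^nf(x_i)=K\sum_{r=1}^{2K-1}f(m_r)-K\sum_{k=1}^{K-1}f(b_k).$$
After sorting, the right-hand side takes $O(1)$ sparse stages of width $O(K^2)$.

For general $n$, split the coordinates into $\lceil n/K^2\rceil\le 2n/K^2$ groups, and fill the last group with zeros. Treat the groups in parallel, add the results, and subtract the constant contribution of the zeros. Lemma 2.4 gives the asserted bounds. ∎

### 3.2 ANN representations for products with a selected scalar

To obtain the individual values of $f$ on a block, we must multiply a vector by $t_k$, where $k$ depends on the input. We store all slopes in one convolution operator, and use masks depending on $k$ to select a single term of it.

#### 3.2.1 Separated translations

**Lemma 3.4.** *There exist a power of two $p$, a group $G=(\mathbb Z/p\mathbb Z)^{s+1}$, elements $g_1,\dots,g_K\in G$, homomorphisms $\phi_1,\dots,\phi_K\colon G\to\mathbb Z/p\mathbb Z$, and a partition $J_1,\dots,J_q$ of $\mathbb Z/p\mathbb Z$ such that*

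(i) *$q=O(\ln K)$ and $Kp\le|G|\le K^{O(1)}$, and*

(ii) *for all $k\ne l$ and all $r$, no two elements of $M_{k,r}=\phi_k^{-1}(J_r)$ differ by $g_l-g_k$.*

*Proof of Lemma 3.4.* Let $a\ge16$ be the smallest power of two with $a^{a^2/4}\ge K$. Put $s=a^2$, $p=2s^2$, and $q=4s$. Either $a=16$ or $(a/2)^{s/16}<K$. Hence $s\ln a=O(\ln K)$. Since $Kp\le a^sp\le p^{s+1}\le a^{10s}$, item (i) follows.

Choose a maximal subset of $\{0,\dots,a-1\}^s$ whose elements pairwise differ in at least $s/2$ coordinates. A Hamming ball of radius $s/2$ has at most $2^sa^{s/2}$ elements. The subset therefore has at least $a^{s/2}2^{-s}\ge a^{s/4}\ge K$ elements. Let $c_1,\dots,c_K$ be distinct elements of it. Their Euclidean distances satisfy
$$s/2\le\|c_l-c_k\|^2\le sa^2=p/2\qquad(k\ne l). \tag{3}$$
Working modulo $p$, define $g_k=(c_k,\|c_k\|^2)$ and $\phi_k(z,\eta)=\eta-2\langle c_k,z\rangle$. Then
$$\phi_k(g_l-g_k)=\|c_l\|^2-\|c_k\|^2-2\langle c_k,c_l-c_k\rangle=\|c_l-c_k\|^2 .$$
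Let $J_1,\dots,J_q$ consist of $s/2$ consecutive residues each. The difference of two elements of $J_r$ is congruent to an integer of modulus less than $s/2$. By (3), it cannot equal $\phi_k(g_l-g_k)$. This proves item (ii). ∎

#### 3.2.2 Products of a vector and a selected scalar

We write $\mathbf e_1,\dots,\mathbf e_K$ for the standard basis of $\mathbb R^K$.

**Proposition 3.5.** *There exist $B\in\mathbb N$ with $K\le B\le K^{O(1)}$ and a map $\Pi\colon\mathbb R^K\times\mathbb R^B\to\mathbb R^B$ such that*

(i) *$\Pi(\theta\mathbf e_k,w)=t_kw$ for all $k\le K$, $\theta\ge0$, and $w\in[0,\theta]^B$,*

(ii) *$\Pi\in\mathcal A(O(B),O(\ln K))$, and*

(iii) *$\Pi\in\mathcal S(O(B),O((\ln K)^2))$.*

*Proof of Proposition 3.5.* Use the objects of Lemma 3.4, put $B=|G|$, and identify $\mathbb R^B$ with $\mathbb R^G$. For a family $E=(E_1,\dots,E_K)$ of subsets of $G$, define
$$(\mu_E(u,v))(z)=\operatorname{cl}\Big(v(z),\ \Lambda\sum_{l=1}^Ku_l\mathbf 1_{E_l}(z)\Big),\qquad z\in G .$$
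This is a stage of width $O(B)$. By (1), we have $\mu_E(\theta\mathbf e_k,v)=\mathbf 1_{E_k}v$ whenever $|v|\le\Lambda\theta$ on $E_k$.

For $r\le q$, let $E=(M_{l,r})_{l\le K}$ and $E'=(M_{l,r}+g_l)_{l\le K}$. Round $r$ computes from $(u,w)$ the vectors
$$v_1=\mu_E(u,w),\qquad v_2(z)=\sum_lt_l\,v_1(z-g_l),\qquad v_3=\mu_{E'}(u,v_2),$$
$$v_4(z)=\sum_lv_3(z+g_l),\qquad v_5=\mu_E(u,v_4).$$
Let $\Pi(u,w)$ be the sum of the vectors $v_5$ over all rounds. We run the rounds one after another, keeping $u$, $w$, and the partial sum. This takes $O(q)$ stages of width $O(B)$, which proves item (ii).

Now let $u=\theta\mathbf e_k$, $w\in[0,\theta]^G$, and $M=M_{k,r}$. Then $v_1=\mathbf 1_Mw$. For $z\in M$ and $l\ne k$, Lemma 3.4 shows that neither $z+g_k-g_l$ nor $z+g_l-g_k$ belongs to $M$. The first fact gives
$$v_2(z+g_k)=t_kw(z)\qquad(z\in M).$$
Hence $v_3$ has these values on $M+g_k$ and vanishes elsewhere. The second fact then gives $v_4(z)=t_kw(z)$ for $z\in M$. Thus $v_5=\mathbf 1_Mt_kw$. The sets $M_{k,1},\dots,M_{k,q}$ partition $G$, so item (i) follows.

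For item (iii), note that only two kinds of operation in a round can need more than $O(B)$ nonzero parameters: the two convolutions, and the maps $u\mapsto\sum_lu_l\mathbf 1_{E_l}$ for the families $E$ and $E'$. The radix-two fast Fourier transform [7] factors the Fourier transform on $G$, and its inverse, into $O(\ln B)$ complex matrices with $O(B)$ nonzero entries each.

A convolution is diagonal in the Fourier basis. Each of $\mathbf 1_{E_l}$ and $\mathbf 1_{E'_l}$ is a function of $\phi_l$, and hence a linear combination of at most $p$ characters. The Fourier coefficients of the masks therefore arise from $u$ through matrices with at most $Kp\le B$ nonzero entries. After separating real and imaginary parts, each round becomes $O(\ln B)$ sparse stages of width $O(B)$. ∎

**Corollary 3.6.** *Let $B$ be as in Proposition 3.5. There exists a map in $\mathcal A(O(B),O(\ln K))\cap\mathcal S(O(B),O((\ln K)^2))$ which equals $f^{\times B}(x)$ for every nondecreasing $x\in\mathbb R^B$ contained in one of the intervals $I_k$.*

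*Proof of Corollary 3.6.* Let $\operatorname{pr}_l$ be the nearest point projection of $\mathbb R$ onto $I_l$. In $O(1)$ sparse stages of width $O(B)$, compute $f(x_1)$ and
$$u_l=\operatorname{pr}_l(x_B)-\operatorname{pr}_l(x_1)\quad(l\le K),\qquad w_i=x_i-x_1\quad(i\le B).$$
Suppose that $x$ is contained in $I_k$. For $l\ne k$ the map $\operatorname{pr}_l$ is constant on $I_k$. Hence $u=\theta\mathbf e_k$ and $w\in[0,\theta]^B$, where $\theta=x_B-x_1$. Therefore $f(x_i)=f(x_1)+(\Pi(u,w))_i$ for all $i$. ∎

### 3.3 ANN representations for parallelizations

#### 3.3.1 Undoing a sort

The permutation which sorts $x$ is discontinuous in $x$. The values of $f$ can nevertheless be moved back exactly, because the values to be exchanged are close whenever the compared inputs are close.

**Lemma 3.7.** *Let $M\ge2$.*

(i) *There exists $U\in\mathcal S(O(M\mathfrak h(M)),O(\mathfrak h(M)\ln M))$ such that $U(x,f^{\times M}(x^\uparrow))=f^{\times M}(x)$ for all $x\in\mathbb R^M$.*

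(ii) *There exist $U_1,U_2,\ldots\in\mathcal S(O(M),O(\ln M))$ such that every $x\in\mathbb R^M$ satisfies $U_j(x,f^{\times M}(x^\uparrow))=f^{\times M}(x)$ for all sufficiently large $j$.*

*Proof of Lemma 3.7.* Add empty layers to the network of Theorem 3.1 so that it has $D=2^h=O(\ln M)$ layers, with $h\ge1$. Let $x^i$ be the state after $i$ layers and put $y^i=f^{\times M}(x^i)$. We must compute $y^0$ from $x^0$ and $y^D$.

For a comparator $(\alpha,\beta)$ in layer $i$, put
$$\Delta=\operatorname{cl}\big(y^i_\beta-y^i_\alpha,\ \Lambda\,\sigma(x^{i-1}_\alpha-x^{i-1}_\beta)\big).$$
If $x^{i-1}_\alpha\le x^{i-1}_\beta$, no exchange took place and $\Delta=0$. Otherwise the entries were exchanged, and the Lipschitz continuity of $f$ and (1) give $\Delta=y^i_\beta-y^i_\alpha$. In both cases
$$y^{i-1}_\alpha=y^i_\alpha+\Delta,\qquad y^{i-1}_\beta=y^i_\beta-\Delta. \tag{4}$$
Thus $y^{i-1}$ arises from $(x^{i-1},y^i)$ in $O(1)$ sparse stages of width $O(M)$.

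We define a procedure $\operatorname{Rev}(i,\ell)$ which, given $x^i$, replaces $y^{i+2^\ell}$ by $y^i$ and retains $x^i$. For $\ell=0$ it applies (4). For $\ell\ge1$ it does the following:

1. Compute $x^{i+2^{\ell-1}}$ from $x^i$ in $M$ new registers.
2. Run $\operatorname{Rev}(i+2^{\ell-1},\ell-1)$ and discard these registers.
3. Run $\operatorname{Rev}(i,\ell-1)$.

The procedure holds $O((\ell+1)M)$ registers. Its number $T_\ell$ of forward and backward layers satisfies $T_0=1$ and $T_\ell=2T_{\ell-1}+2^{\ell-1}$, so that $T_\ell=2^\ell(1+\ell/2)$. Since $h=O(\mathfrak h(M))$, the procedure $\operatorname{Rev}(0,h)$ proves item (i).

For item (ii), run the comparator network once, with one additional register $\zeta_\alpha$ per coordinate, initially zero. At a comparator $(\alpha,\beta)$ in layer $i$, compute
$$\chi=\min\{1,\ j\,\sigma(x^{i-1}_\alpha-x^{i-1}_\beta)\}$$
and replace $\zeta_\alpha$ by $(\zeta_\alpha+\chi)/2$. For fixed $x$ and large $j$, every $\chi$ is the indicator of an exchange, and all $\zeta_\alpha$ remain in $[0,1)\cap2^{-D}\mathbb Z$.

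Now traverse the layers backwards. At $(\alpha,\beta)$ the last stored bit is
$$\chi=\min\{1,\ \sigma(2^D(\zeta_\alpha-\tfrac12)+1)\}.$$
Replace $\zeta_\alpha$ by $2\zeta_\alpha-\chi$, and apply (4) with $\Delta=\operatorname{cl}(y^i_\beta-y^i_\alpha,j\chi)$. This is correct once $j$ also exceeds all the numbers $|f(x_\alpha)-f(x_\beta)|$. Each layer takes $O(1)$ sparse stages of width $O(M)$. ∎

#### 3.3.2 Parallelizations of functions of one variable

**Theorem 3.8.** *There exists an absolute constant $C_0\ge 2$ such that, for all $K\ge2$, all piecewise affine $f\colon\mathbb R\to\mathbb R$ with $K(f)\le K$, and all $n\ge K^{C_0}$,*

(i) *$f^{\times n}\in\mathcal A(O(n\mathfrak h(K)),O(\mathfrak h(K)\ln K))$,*

(ii) *$f^{\times n}$ is realized by an ANN with $O(n(\ln K)^2)$ nonzero parameters, and*

(iii) *there exist $F_1,F_2,\ldots\in\mathcal A(O(n),O(\ln K))$ such that every $x\in\mathbb R^n$ satisfies $F_j(x)=f^{\times n}(x)$ for all sufficiently large $j$.*

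*Proof of Theorem 3.8.* Let $B$ be as in Proposition 3.5, and put $m=KB$ and $M=(2K-1)B$. Choose $C_0$ so that $m\le K^{C_0}$ for all $K$. Note that $M\le2m$, $\ln M=O(\ln K)$, and $\mathfrak h(M)=O(\mathfrak h(K))$.

Given $x\in\mathbb R^m$, form $\hat x$ as in Lemma 3.2, sort a copy of it, and apply Corollary 3.6 to all blocks in parallel. This shows that the map
$$V(x)=\big(\hat x,\ f^{\times M}(\hat x^\uparrow)\big)$$
belongs to $\mathcal A(O(m),O(\ln K))\cap\mathcal S(O(m),O((\ln K)^2))$.

By Lemma 3.7, the first $m$ coordinates of $U\circ V$ form $f^{\times m}$. This proves item (i) for $n=m$. The sparse stages of $V$ and $U$ have in total
$$O\big(m(\ln K)^2+m\,\mathfrak h(K)^2\ln K\big)=O(m(\ln K)^2)$$
nonzero parameters, so item (ii) for $n=m$ follows from Lemma 2.4. Using $U_j\circ V$ proves item (iii) for $n=m$.

For $n\ge m$, split the coordinates into $\lceil n/m\rceil\le2n/m$ groups, and fill the last group with zeros. Run the same stages on all groups in parallel, and discard the superfluous outputs. ∎

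Together with item (i) of Lemma 2.4, this proves items (ii)–(iv) of Theorem 1.1.

#### 3.3.3 Activation functions and Euler approximations

**Corollary 3.9.** *Let $f\colon\mathbb R\to\mathbb R$ be piecewise affine with $K(f)=K\ge2$, let $d\ge K^{C_0}$, and put $\kappa=\mathfrak h(K)^3\ln K$.*

(i) *For every $\Phi\in\mathbf N$ with dimensions $(d,\dots,d)$ there exists $\Psi\in\mathbf N$ with $\mathcal R(\Psi)=\mathcal R_f(\Phi)$ and $\mathcal P(\Psi)=O(\kappa\,\mathcal P(\Phi))$.*

(ii) *There exists such a $\Phi$ for which $\mathcal R(\Psi)=\mathcal R_f(\Phi)$ implies $\mathcal P(\Psi)\ge\frac1{16}(\log_2K)\,\mathcal P(\Phi)$.*

(iii) *Let $N\in\mathbb N$, $T>0$, $A\in\mathbb R^{d\times d}$, and $y_1,\dots,y_N\in\mathbb R^d$. Define $Y_0^x=x$ and*
$$Y^x_{k+1}=Y^x_k+\tfrac TN\big[AY^x_k+f^{\times d}(Y^x_k)\big]+y_{k+1}.$$
*Then $x\mapsto Y_N^x$ is realized by an ANN with $O(\kappa Nd^2)$ parameters.*

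*Proof of Corollary 3.9.* By Theorem 3.8, each hidden layer in item (i) and each Euler step in item (iii) belongs to $\mathcal A(O(d\,\mathfrak h(K)),O(\mathfrak h(K)\ln K))$. Compose these maps and apply Lemma 2.4.

For item (ii), let $\Phi$ consist of two identity matrices with zero biases. Then $\mathcal R_f(\Phi)=f^{\times d}$ and $\mathcal P(\Phi)\le4d^2$. Proposition 2.5 gives the claim. ∎

For comparison, [10, Proposition 2.32], applied to the standard ANN with one hidden layer for the drift in item (iii), gives a bound of order $Nd^4K^2$.

### 3.4 ANN approximations for parallelizations of functions of several variables

#### 3.4.1 Point location

A *linear decision tree* branches at each inner node on the sign of an affine function of the input.

**Theorem 3.10** (Meiser [15]). *There exists $C$ such that, for any $m\ge1$ hyperplanes in $\mathbb R^d$, some linear decision tree of depth at most $Cd^C\ln(m+1)$ determines the position of its input relative to each of the hyperplanes.*

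#### 3.4.2 Locally uniform approximations of bounded size

**Theorem 3.11.** *There exists $C$ with the following property. Let $f\colon\mathbb R^d\to\mathbb R^{d'}$ be piecewise affine with $K=K(f)\ge2$, and let $n\ge K^{Cd^C}$. Let $P$ be the smallest integer such that $f^{\times n}$ is a locally uniform limit of realizations of ANNs with at most $P$ parameters. Then*
$$\tfrac14n^2\log_2K\ \le\ P\ \le\ Cd^C(d')^2\,n^2(\ln K)^2\,\mathfrak h(K)^3 .$$

*Proof of Theorem 3.11.* The lower bound is Proposition 2.5. For the upper bound, fix $\rho\ge1$. We approximate $f^{\times n}$ on $[-\rho,\rho]^{dn}$ with componentwise error at most $\operatorname{Lip}(f)/\rho$, and with a size bound independent of $\rho$.

*Step 1: A decision tree.* At every point, $f$ agrees with one of at most $K$ distinct affine maps. For each pair of these maps, choose a hyperplane containing the set where they agree. On an open cell of the resulting arrangement the maps take pairwise different values. By continuity and connectedness, $f$ is affine on that cell.

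Apply Theorem 3.10. Remove constant tests and the branches for equality, and add redundant tests to obtain a complete binary tree of depth $D$, where $1\le D=O(d^{O(1)}\ln K)$. Number the root by $1$. An inner node $v$ carries a nonconstant affine function $\ell_v$, and leads to $2v$ if $\ell_v<0$ and to $2v+1$ if $\ell_v>0$. The inputs which reach a leaf $v$ form an open set inside one cell. On this set $f$ equals an affine map $A_v$.

*Step 2: Shifts.* There exist $z_1,\dots,z_{2d+1}\in\mathbb R^d$ of norm at most $1/\rho$ such that, for every $x$, at most $d$ of the points $x+z_r$ lie in $\bigcup_v\{\ell_v=0\}$.

To see this, fix distinct indices $r_0,\dots,r_d$ and inner nodes $v_0,\dots,v_d$. Choose $(\lambda_0,\dots,\lambda_d)\ne0$ with $\sum_i\lambda_i\nabla\ell_{v_i}=0$. If $\ell_{v_i}(x+z_{r_i})=0$ for all $i$, then $\sum_i\lambda_i\ell_{v_i}(z_{r_i})=0$. This is a nontrivial affine equation in the shifts, and there are only finitely many such equations to avoid.

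By compactness there exists $\delta>0$ such that every $x\in[-\rho,\rho]^d$ has at least $d+1$ indices $r$ with $\min_v|\ell_v(x+z_r)|\ge\delta$. We call these indices *good* for $x$.

*Step 3: Reduction to functions of one variable.* Write $\ell_v(u)=\beta_v+\sum_i\alpha_{v,i}u_i$. For $i\le d$, define $\psi_i$ on disjoint intervals by
$$\psi_i(5\rho v+t)=\beta_v/d+\alpha_{v,i}t\qquad(|t|\le2\rho).$$
Extend it affinely across the gaps and constantly on the two remaining half-lines. Then $K(\psi_i)\le2^{D+2}$, and
$$\ell_v(u)=\sum_{i=1}^d\psi_i(5\rho v+u_i)\qquad\text{for all inner nodes }v\text{ and }u\in[-2\rho,2\rho]^d. \tag{5}$$
In the same way, $dd'$ further functions with at most $2^{D+2}$ pieces evaluate $A_v(u)$ at the leaves.

For each $r$, put $u=x+z_r$, start from $v=1$, and perform $D$ times the update
$$v\leftarrow2v+\min\Big\{1,\ \delta^{-1}\sigma\Big(\sum_i\psi_i(5\rho v+u_i)\Big)\Big\}.$$
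Then apply the formula for the leaves. If $r$ is good, (5) shows that this procedure follows the tree and returns $f(x+z_r)$.

Finally, take the componentwise median of the $2d+1$ results. In each component, at least $d+1$ of them are within $\operatorname{Lip}(f)/\rho$ of $f(x)$. Hence so is the median.

*Step 4: Size.* Run this program on all $n$ inputs. It has $D+1$ rounds. In each round, $O(d^2d')$ functions of one variable with at most $2^{D+2}$ pieces are each applied to $n$ arguments.

If $C$ is large enough, then $n\ge2^{C_0(D+2)}$. Item (i) of Theorem 3.8 then performs these evaluations exactly, for all real arguments. With $h=\mathfrak h(2^{D+2})$, the whole program, including the medians, belongs to
$$\mathcal A\big(O(nd^2d'h),\ O(D^2h+d)\big).$$
By Lemma 2.4, it is realized with $O(n^2d^4(d')^2h^2(D^2h+d))$ parameters. Since $D=O(d^{O(1)}\ln K)$ and $h=O(d\,\mathfrak h(K))$, this gives the asserted bound. Letting $\rho\to\infty$ finishes the proof. ∎
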